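# Signaling Limits of Cache-Enabled Cooperative MIMO at Full Multiplexing Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-enabled cooperative MIMO (CoMP), a relay (RS) reads the payload from its cache, but the base station (BS) must still tell it how to transmit. We study the minimum rate of this BS–RS link at high SNR. An $M$-antenna BS and an $N$-antenna RS serve $K=M+N$ users over i.i.d. Rayleigh block fading with $T$ symbols per slot. The RS caches a fraction $c$ of the requested data, without coding across files, and learns about the channel only through the link. The link message may be any function of the data and the channels of any number of slots. For $T\ge 2K$, we prove that the full multiplexing gain $K$ requires exactly $(1-c)N+cK(N-1)/T$ times $\log \mathrm{SNR}$ link bits per symbol, to first order. For every $T$, the coefficient $(1-c)N+c(N-1)\min\{1,K/T\}$ is achievable. It is optimal for $N\le2$, and for all $N$ the optimum is at least $\max\{1/2,\,1-4/\sqrt N\}$ times this value.

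**Index Terms:** Cache-enabled CoMP, backhaul, signaling overhead, degrees of freedom, converse.

## I. Introduction

CoMP turns interference into multiplexing gain, at the price of moving payload between transmitters. Liu and Lau [1] proposed to pay this price with storage. When the requested video packets are in the RS cache, the BS and the RS use joint zero-forcing (ZF), and no payload crosses the backhaul. Some traffic remains: in every CoMP slot, the BS sends beamformers and powers to the RS [1, Sec. VI-C]. This overhead grows quadratically with the number of antennas.

In this paper, we ask how far any code can reduce the total BS–RS traffic while keeping the full multiplexing gain. With a full cache and slots of at least $2K$ symbols, exactly one complex number per user can be removed from the RS part of the beamformers. With slots of at most $K$ symbols, even a full cache saves at most a fraction $2/\sqrt N$ of the link rate needed with no cache.

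The basic ways of using such a link are known. One can send the precoded signal [2], or send the precoder once per slot. Kang, Simeone, Kang and Shamai [3] optimized and compared these two strategies under block fading, which is the closest work on the achievability side. Converse bounds for caches combined with a fronthaul or relay link appear in [4]–[6]. Those models give the transmitters channel state information (CSI) for free, and their type of argument yields only the payload term $(1-c)N$ here. The CSI accuracy needed for the full gain is studied in [7], [8], and transmitters with unequal CSI are studied in [9], [10]. In those works, a transmitter's channel knowledge does not depend on the payload. We know of no earlier converse that gives the signaling term when payload and CSI may be encoded jointly. Such a converse faces three difficulties.

- **Data-Dependent Signaling:** The RS needs to know its transmit signal, not the channel. Counting channel parameters therefore gives no valid lower bound (see Example 1).
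- **Channel-Dependent Codebooks:** The mapping from a message to its received signal can be nonlinear, can depend on the CSI and can span many slots.
- **Coupling between Payload and Signaling:** With a partial cache, the same link bits might serve both purposes, so separate lower bounds cannot be added.

We use two arguments. For long slots, we compare two channel realizations that lead to the same cache content and link message. Either their beamformers nearly agree, or the data satisfy many linear constraints, and both cases cost link bits. This adapts the collision counting of Davoodi and Jafar [8], with the roles of data and channel exchanged. It uses conditionally independent copies as in [11] and a pivot argument in the spirit of [12]. For short slots, we resample one user's symbol, so that two transmit vectors reveal that user's beamformer. Recovering a direction from two points and then iterating is an idea from Bourgain's work on Besicovitch sets [13]. Here it gives a recursion that we solve by a random walk.

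*Notations:* Logarithms are to base 2, and $(\cdot)^\dagger$ is the conjugate transpose. The operation $\lfloor\cdot\rfloor$ rounds real and imaginary parts down, entry by entry. A subscript $B$ selects the users in the set $B$, and a subscript $-k$ selects all users except $k$.

## II. System Model

### A. Architecture and Channel

A BS with $M\ge1$ antennas and an RS with $N\ge1$ antennas serve $K=M+N$ single-antenna users. The system of [1] has $N=M$. In slot $t=1,\dots,n$, the users receive the rows of
$$\mathbf Y(t)=\mathbf H(t)\mathbf X(t)+\mathbf N(t)\in\mathbb C^{K\times T}.$$
The noise entries are i.i.d. $\mathcal{CN}(0,1)$. The last $N$ rows of $\mathbf X(t)$ form the RS signal $\mathbf X_R(t)$. The power constraint is $\sum_t\mathrm E\|\mathbf X(t)\|_F^2\le nTP$.

**Assumption 1 (Channel Model).** The entries of the $K\times K$ matrices $\mathbf H(t)$ are i.i.d. $\mathcal{CN}(0,1)$, also across slots. The BS and the users may know the whole sequence $\mathbf H$ in advance.

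### B. Cache and BS–RS Link

User $k$ requests a video segment $W_k$ of $nTr_k$ bits. The segments $W=(W_1,\dots,W_K)$ are uniform, mutually independent and independent of $\mathbf H$. The BS signal is any function of $(W,\mathbf H)$.

**Assumption 2 (Information at the RS).** The cache holds $Z=(Z_1,\dots,Z_K)$, where $Z_k$ is any function of $W_k$. Its total size is at most $c\,nT\sum_kr_k$ bits, with $c\in[0,1]$. The BS sends a message $J$ of $nTr_0$ bits over a noiseless link, where $J$ is any function of $(W,\mathbf H)$. The RS signal is a function of $(Z,J)$.

This includes the MDS-coded cache of [1]. The cached fraction may differ between users.

### C. Normalized Beamformers

Let $\mathbf v_k(t)\in\mathbb C^N$ consist of the last $N$ entries of column $k$ of $\mathbf H(t)^{-1}$, and let $v_{1k}(t)$ be its first entry. Let $\mathbf y_k(t)$ be row $k$ of the noiseless output $\mathbf H(t)\mathbf X(t)$. Define
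$$\mathbf g_k=\mathbf v_k/v_{1k},\qquad \mathbf s_k=v_{1k}\mathbf y_k .$$
Then every code, linear or not, satisfies
$$\mathbf X_R(t)=\sum_{k=1}^K\mathbf g_k(t)\mathbf s_k(t)=\mathbf G(t)\mathbf S(t).\tag{1}$$
The first row of $\mathbf G$ is all ones. Its other $K(N-1)$ entries have a joint density.

## III. Problem Formulation

Rates $(r_0,r_1,\dots,r_K)$ are achievable at power $P$ if codes with these rates have arbitrarily small error probability.

**Definition 1 (Minimum Link Load).** A pair $(D,\rho)$ is achievable if there are achievable rates with $\sum_{k\ge1}r_k/\log P\to D$ and $r_0/\log P\to\rho$ as $P\to\infty$. The minimum link load for the full multiplexing gain is
$$\rho^*=\inf\{\rho:(K,\rho)\text{ is achievable}\}.$$

Thus $T\rho$ counts the full-precision complex numbers sent per slot.

**Example 1 (Parameter Counting Fails).** Let $M=N=8$, $c=1$ and $T=1$. The matrix $\mathbf G$ has 112 free entries. However, the BS can send the last seven entries of $\mathbf G\mathbf S$, and the RS can compute the first entry by adding its cached symbols. Seven numbers suffice.

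## IV. A Simple Solution and Its Optimality for Long Slots

Define
$$\rho_0=(1-c)N+c(N-1)\min\{1,K/T\}.$$

**Proposition 1 (Achievable Load).** For all $M,N,T$ and $c$, we have $\rho^*\le\rho_0$. The scheme needs only the current CSI at the BS.

The proof is in Appendix A. It combines the two strategies of [2], [3] with the idea, from active-passive ZF [9], of fixing one beamformer coefficient. The contribution of this paper is the converse.

**Theorem 1 (Converse for Long Slots).** Let $\kappa=1$ if $N\le2$ and $\kappa=2$ otherwise. Under Assumptions 1 and 2, every achievable pair satisfies
$$\rho+2(K-D)\ \ge\ (1-c)N+c(N-1)\min\{1/\kappa,\,K/T\}.\tag{2}$$
In particular, $\rho^*=\rho_0$ if $T\ge2K$ or $N\le2$.

Appendix B collects the entropy estimates we need, and Appendix C proves the theorem.

**Remark 1 (Interpretation).** For $T\ge2K$, the payload cost $(1-c)N$ and the beamformer cost $cK(N-1)/T$ add. Joint encoding, coding over slots and knowledge of future channels cannot reduce their sum. The term $2(K-D)$ shows that the bound is stable under a small loss of multiplexing gain.

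## V. Asymptotic Optimality for Short Slots

For $N\ge3$ and $T<2K$, Theorem 1 leaves a factor of at most two. The next result removes this factor as the RS array grows.

**Theorem 2 (Converse for All Slot Lengths).** Under Assumptions 1 and 2,
$$\rho^*\ \ge\ (1-c)N+cN\min\{1,K/T\}-2\sqrt N.\tag{3}$$
If $T=1$, then also
$$\rho^*\ge\rho_0-c(N-1)2^{-K}.\tag{4}$$

The proof is in Appendix D.

**Corollary 1 (Uniform Guarantee).** Under the same assumptions, for all $M,N,T$ and $c$,
$$\max\{1/2,\ 1-4/\sqrt N\}\,\rho_0\le\rho^*\le\rho_0 .$$

*Proof.* Theorem 1 gives the factor $1/2$ and settles the case $T\ge2K$. For $T<2K$, the first two terms on the right of (3) sum to at least $\max\{\rho_0,N/2\}$. ∎

**Remark 2 (When the Cache Helps).** With no cache, the load $N$ suffices. By (3), no cache can bring the load below $N-2\sqrt N$ when $T\le K$. For large arrays, caching therefore saves a non-vanishing fraction of the link only when the slot length exceeds the number of users.

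## VI. Implementation Considerations

### A. Multiple Relays

**Corollary 2 (Link Load Region).** Suppose that RS $i$ has $N_i$ antennas and its own link of load $\rho_i$. Suppose also that all RSs hold the same cache content $Z$, that $K=M+\sum_iN_i$, and that $T\ge2K$. Then the gain $K$ is achievable if and only if
$$\sum_i\Big(N_i\big(1-c+cK/T\big)-\rho_i\Big)^+\le cK/T .$$

*Proof.* For necessity, merge the RSs whose summands are positive, treat the other RSs as part of the BS, and apply Theorem 1. For sufficiency, use the scheme of Appendix A and place the antenna with unit coefficients at RS $i$ in a fraction $\theta_i$ of the cached slots. This gives $\rho_i=N_i(1-c+cK/T)-\theta_icK/T$ for any probability vector $(\theta_i)$. ∎

### B. Signaling Overheads

Table I evaluates the bounds for $N=M$ and a full cache. The first row uses the parameters simulated in [1], where 1 MHz and 5 ms correspond to $T=5000$. For the beamformers of [1], we count only the $NK$ coefficients that the RS uses.

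**Table I. Complex numbers per slot for the full gain ($c=1$).**

| $M$ | $T$ | Signal forwarding | Beamformers of [1] | Proposition 1 | Lower bound |
|---|---|---|---|---|---|
| 2 | 5000 | 10000 | 8 | 4 | 4 |
| 2 | 2 | 4 | 8 | 2 | 2 |
| 8 | 32 | 256 | 128 | 112 | 112 |
| 8 | 16 | 128 | 128 | 112 | 56 |
| 8 | 1 | 8 | 128 | 7 | 6.999 |
| 64 | 128 | 8192 | 8192 | 8064 | 6144 |

## VII. Conclusion

Under Assumptions 1 and 2, we have determined the minimum link load for the full CoMP gain exactly when $T\ge2K$ or $N\le2$. In all other cases, we have determined it within a factor that is at most two and tends to one as $N$ grows. Whether $\rho^*=\rho_0$ always holds remains open. So does the exact load at gains below $K$, including the partial-cache operating points of [1], where (2) is only a lower bound.

## Appendix

### A. Proof of Proposition 1

Let $\Lambda=\log P$. Call a slot good if $\|\mathbf H(t)\|$, $\|\mathbf H(t)^{-1}\|$ and all $1/|v_{1k}(t)|$ are at most $\Lambda$. This has probability $1-o(1)$. In other slots both nodes are silent, which costs one flag bit per slot.

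Take the entries of $\mathbf S$ from a square QAM constellation with spacing $\Lambda^3$ and amplitude at most $\sqrt P/\Lambda^3$. Each entry carries $(1-o(1))\log P$ bits. The target signal is $\mathbf H^{-1}\mathrm{diag}(1/v_{1k})\mathbf S$, whose RS part is $\mathbf G\mathbf S$. It meets the power constraint for large $P$, even after an $O(1)$ perturbation. The RS obtains its part with $O(1)$ error in one of three ways:

1. The BS sends $\lfloor\mathbf G\mathbf S\rfloor$, which is $NT$ numbers.
2. If the RS knows $\mathbf S$, the BS sends only the last $N-1$ rows of $\lfloor\mathbf G\mathbf S\rfloor$, which is $(N-1)T$ numbers.
3. If the RS knows $\mathbf S$, the BS sends the last $N-1$ rows of $\lfloor\sqrt P\,\mathbf G\rfloor$, which is $(N-1)K$ numbers.

Each number takes $(1+o(1))\log P$ bits. After multiplying its output by $v_{1k}$, user $k$ sees its symbols with an $O(\Lambda^2)$ error and noise of standard deviation at most $\Lambda$. It detects them correctly with probability $1-o(1)$. By Fano's inequality, independent random outer codes over the slots then achieve $(1-o(1))\log P$ bits per symbol for each user.

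Cache a fraction $c$ of each $W_k$ and encode the two parts separately. Send the cached parts in a fraction $c$ of the slots, using the cheaper of methods 2 and 3. Send the rest by method 1. The load is $\rho_0$. ∎

### B. Entropy Estimates

Fix an achievable pair $(D,\rho)$. For each $P$, choose a code whose error probability is $o(1)$ as $P\to\infty$. Its length $n$ is arbitrary, and all estimates are uniform in $n$.

We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information **divided by $n\log P$**. An *array* is a sequence $u=(u(t))_{t\le n}$. Inside $\mathsf H$ and $\mathsf I$, every signal array stands for its rounded version $\lfloor u\rfloor$, while channels are exact. Put
$$c_k=\mathsf H(Z_k)/T,\qquad \bar c=\tfrac1K\textstyle\sum_kc_k,\qquad \hat{\mathbf g}_k=\lfloor\sqrt P\,\mathbf g_k\rfloor .$$

Call an array *tame* if $\sum_t\mathrm E\log(1+\|u(t)\|)=O(n)$. Sums and products of tame arrays are tame, whatever their dependence. A fixed rational function of $\mathbf H(t)$ is tame, because the log-modulus of a nonzero polynomial is integrable under the Gaussian measure. By Jensen's inequality, $\mathbf X/\sqrt P$ is tame, and hence so is $\mathbf S/\sqrt P$.

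We say that a random variable $V$ *locates* $u$ if $u$ differs from a function of $V$ by a tame array. For a tame array $L$ of $a\times a$ matrices, define
$$\ell(L)=\frac1{n\log P}\sum_t\mathrm E\log\det\big(I+PL(t)^\dagger L(t)\big).$$

**Lemma 1 (Entropy and Estimation Error).**

(a) Let $u$ be a scalar array and $\hat u$ a function of $V$. If
$$e=\frac1{n\log P}\sum_t\mathrm E\log\big(1+|u(t)-\hat u(t)|^2\big)$$
is bounded, then $\mathsf H(u|V)\le e+o(1)$. In particular, $\mathsf H(u|V)=o(1)$ if $V$ locates $u$, and $\mathsf H(u)\le1+o(1)$ if $u/\sqrt P$ is tame.

(b) Let $w(t)\in\mathbb C^a$, with $w/\sqrt P$ tame. If $L$ is a tame function of $V$ and $V$ locates $Lw$, then $\mathsf H(w|V)\le a-\ell(L)+o(1)$.

(c) Let $L$ be tame and $Q=\lfloor\sqrt PL\rfloor$. Let $Q^{(u)}$ be the leading $u\times u$ submatrix of $Q$ with the entry $Q_{uu}$ removed. Then
$$\sum_{u=1}^a\mathsf H(Q_{uu}|Q^{(u)})\le\ell(L)+o(1).$$

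*Proof.* (a) Fix $\eta>0$. Apply Gibbs' inequality in each slot, using the distribution on $\mathbb Z[i]$ proportional to $(1+|z-\hat u(t)|^2)^{-1-\eta}$. Its normalizer is bounded uniformly in $\hat u(t)$. Hence $\mathsf H(u|V)\le(1+\eta)e+O_\eta(1/\log P)$. Let $P\to\infty$ and then $\eta\to0$.

(b) By (a), a unitary change of coordinates determined by $V$ changes the conditional entropy by $o(1)$. We may therefore take $L=\mathrm{diag}(\sigma_i)$ with $\sigma_i\ge0$. Let $\zeta$ be the norm of the tame error in locating $Lw$.

If $P\sigma_i^2\ge1$, estimate $w_i$ by dividing by $\sigma_i$, with error at most $\zeta/\sigma_i$. Otherwise estimate it by zero. In both cases, for $P\ge1$,
$$1+|w_i-\hat w_i|^2\le 2\Big(1+\sigma_i^2+\zeta^2+\frac{\|w\|^2}{P}\Big)\frac{P}{1+P\sigma_i^2}.$$
The bracket is tame. Apply (a) and sum over $i$.

(c) Fix a slot. Let $\mu_u$ be the largest modulus of a minor of the leading $u\times u$ submatrix of $Q$, counting the empty minor as 1. Then $1=\mu_0\le\dots\le\mu_a$.

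Choose a minor attaining $\mu_{u-1}$ and border it with row $u$ and column $u$. The bordered minor equals the chosen minor times $Q_{uu}-\hat q_u$, where $\hat q_u$ is a function of $Q^{(u)}$. Thus $|Q_{uu}-\hat q_u|\le\mu_u/\mu_{u-1}$, and
$$\sum_u\log(1+|Q_{uu}-\hat q_u|^2)\le a+\log\mu_a^2 .$$
By the Cauchy–Binet formula, $\mu_a^2\le\det(I+Q^\dagger Q)$. This is at most a constant times $\det(I+PL^\dagger L)$, since the rounding error is bounded. Apply (a). ∎

**Lemma 2 (Properties of Every Code).**

(a) Each of the $T$ scalar arrays in $\mathbf s_k$ has $\mathsf H\le1+o(1)$.

(b) $\mathsf H(W_k|\mathbf s_k,\mathbf H)=o(1)$. Consequently $c_k\le1+o(1)$ and $\bar c\le c+o(1)$.

(c) $\mathsf H(\hat{\mathbf g}_k|\hat{\mathbf g}_1,\dots,\hat{\mathbf g}_{k-1})=N-1+o(1)$, in any ordering of the users.

*Proof.* Part (a) follows from Lemma 1(a).

For (b), the noisy output differs from $\lfloor\mathbf y_k\rfloor$ by a term of power at most 3 per symbol. Given $(\lfloor\mathbf y_k\rfloor,\mathbf H)$, it therefore carries at most $nT\log3$ further bits about $W_k$. Fano's inequality gives $\mathsf H(W_k|\mathbf y_k,\mathbf H)=o(1)$, and $(\lfloor\mathbf s_k\rfloor,\mathbf H)$ locates $\mathbf y_k$. With (a), this implies $\mathsf H(W_k)\le T+o(1)$ and the bounds on $c_k$ and $\bar c$.

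For (c), each term is at most $N-1+o(1)$ by Lemma 1(a). Let $p=K(N-1)$, and consider the event that the density of the free entries of $\mathbf G(t)$, evaluated at those entries, is at most $C$. Its intersection with any rounding cell has probability at most $CP^{-p}$. Its probability tends to one as $C\to\infty$, and the slots are independent. Hence the $K$ terms sum to at least $p-o(1)$. ∎

### C. Proof of Theorem 1

Given $(Z,J)$, draw a conditionally independent copy $(W',\mathbf H')$ of $(W,\mathbf H)$. Primes denote quantities computed from the copy. Both versions have the same $Z$ and $J$, and hence the same RS signal. By (1),
$$\mathbf G(t)\mathbf S(t)=\mathbf G'(t)\mathbf S'(t)\quad\text{for all }t.\tag{5}$$
Put $\varepsilon=K-D$ and $\alpha=\mathsf I(\mathbf H;\mathbf H')$. The latter is finite because $(Z,J)$ takes finitely many values. For a set $B$ of $N$ users, define
$$\delta_B=T(\rho+2\varepsilon)-T\sum_{k\in B}(1-c_k)-\alpha,\qquad U=(\mathbf H,\lfloor\mathbf s_{B^c}\rfloor,Z_{B^c}).$$

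**Step 1: The symbols in $B$ keep most of their entropy.** Let $m=\mathsf H(\mathbf s_B|U)$. By Lemma 2(a,b),
$$m\ge \mathsf H(W)-(K-N)T-o(1)=T(N-\varepsilon)-o(1).$$
The variables $(Z,J,U)$ locate $\mathbf s_B=\mathbf G_B^{-1}(\mathbf X_R-\mathbf G_{B^c}\mathbf s_{B^c})$. Therefore $\mathsf H(Z,J|U)\ge m-o(1)$. Data processing and symmetry give
$$\mathsf I(\mathbf s_B,U;U')\le\mathsf I(Z,J;U)\le\mathsf H(Z)+T\rho-m+o(1).$$
Both $U$ and $U'$ contain $Z_{B^c}$, which is independent of $\mathbf H$. Hence
$$\mathsf I(U;U')\ge\mathsf H(Z_{B^c})+\mathsf I(\mathbf H;\mathbf H'|Z_{B^c})\ge\mathsf H(Z_{B^c})+\alpha .$$
Subtracting, $\mathsf I(\mathbf s_B;U'|U)\le\mathsf H(Z_B)+T\rho-m-\alpha+o(1)$. By symmetry between the two copies,
$$\mathsf H(\mathbf s'_B|U,U')=m-\mathsf I(\mathbf s_B;U'|U)\ge NT-\delta_B-o(1).\tag{6}$$
In particular, $\delta_B\ge-o(1)$.

**Step 2: A mismatch of beamformers reduces this entropy.** Let $\Theta=\mathbf G_B^{-1}\mathbf G'_B$, a tame array. Take disjoint sets $A,C\subset B$ of the same size $a$, and let $\Theta_{A,C}$ be the submatrix with rows $A$ and columns $C$. The left side of (6) is at most
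$$\mathsf H(\mathbf s'_{B\setminus C})+\mathsf H(\mathbf s_A|\mathbf s'_{B\setminus C},U,U')+\mathsf H(\mathbf s'_C|\mathbf s_A,\mathbf s'_{B\setminus C},U,U').$$
We bound the three terms up to $o(1)$.

- The first is at most $(N-a)T$.
- Let $k\in A\subset B\setminus C$. By Lemma 2(b), $Z_k$ has entropy $o(1)$ given $(\mathbf s'_k,\mathbf H')$, and also given $(\mathbf s_k,\mathbf H)$. The former lets us condition on $Z_k$. The latter gives $\mathsf H(\mathbf s_k|Z_k,\mathbf H)\le T(1-c_k)+o(1)$. So the second term is at most $T\sum_{k\in A}(1-c_k)$.
- By (5), $\mathbf s_B=\Theta\mathbf s'_B+\mathbf G_B^{-1}(\mathbf G'_{B^c}\mathbf s'_{B^c}-\mathbf G_{B^c}\mathbf s_{B^c})$. Its rows in $A$ show that the conditioning variables in the third term locate $\Theta_{A,C}\mathbf s'_C$. Lemma 1(b), applied to each of the $T$ columns, bounds this term by $T(a-\ell(\Theta_{A,C}))$.

Comparing with (6),
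$$\ell(\Theta_{A,C})\le\sum_{k\in A}(1-c_k)+\delta_B/T+o(1).\tag{7}$$

**Step 3: These submatrices control all of $\Theta$.** Identify $B$ with $\mathbb Z_N$. Define the *offset* of an off-diagonal entry as its column index minus its row index, taken in $\{1,\dots,N-1\}$.

For $i\in\mathbb Z_N$ and $e\in\{0,1\}$, let $a_e=\lfloor(N-e)/2\rfloor$. Consider the $a_e\times a_e$ submatrix whose $(u,v)$ entry is
$$\Theta_{\,i+1-e-u,\ i+v}.$$
This entry has offset $u+v-1+e\in[1,N-1]$, so the row and column sets are disjoint. At most $\kappa N$ of these submatrices are nonempty. They have two properties:

- Every off-diagonal entry of $\Theta$ lies on the diagonal of exactly one of them, because $2u-1+e$ takes each value $1,\dots,N-1$ once. In particular, each user is a row index of exactly $N-1$ of them.
- In a leading $u\times u$ block, all other entries have a smaller offset than the $(u,u)$ entry.

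Apply the chain rule to the off-diagonal entries of $\lfloor\sqrt P\,\Theta\rfloor$ in order of increasing offset. By Lemma 1(c), their joint entropy is at most the sum of $\ell$ over these submatrices, plus $o(1)$.

The first rows of $\mathbf G_B$ and $\mathbf G'_B$ are all ones, so each column of $\Theta$ sums to one. The rounded off-diagonal entries and $\mathbf H$ therefore locate $\sqrt P\,\mathbf G'_B=\mathbf G_B\sqrt P\,\Theta$. Using (7),
$$\mathsf H(\hat{\mathbf g}'_B|\mathbf H)\le(N-1)\sum_{k\in B}(1-c_k)+\kappa N\delta_B/T+o(1).\tag{8}$$

**Step 4: Averaging.** Let $\bar\delta$ be the average of $\delta_B$ over all $B$. Then
$$\alpha+\bar\delta=T\big(\rho+2\varepsilon-(1-\bar c)N\big).\tag{9}$$
Han's inequality [14] states that the average entropy of $N$ out of $K$ variables is at least $N/K$ times their joint entropy. Applying it conditionally on $\mathbf H$ to (8), and using Lemma 2(c),
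$$\alpha\ge\mathsf H(\hat{\mathbf g}'_1,\dots,\hat{\mathbf g}'_K)-\mathsf H(\hat{\mathbf g}'_1,\dots,\hat{\mathbf g}'_K|\mathbf H)\ge\bar cK(N-1)-\frac{\kappa K}{T}\bar\delta-o(1).$$
Since $\alpha\ge0$ and $\bar\delta\ge-o(1)$, it follows that
$$\bar cK(N-1)\le\max\{1,\kappa K/T\}(\alpha+\bar\delta)+o(1).$$
By (9), this is (2) with $\bar c$ in place of $c$, up to $o(1)$. The right side of (2) decreases in $c$, and $\bar c\le c+o(1)$. Letting $P\to\infty$ proves (2). Proposition 1 gives the equality cases. ∎

### D. Proof of Theorem 2

Let $D=K$. Lemma 2(a,b) then gives
$$\mathsf H(W_k)=T+o(1),\qquad\mathsf H(\mathbf s_k|W_k,\mathbf H)=o(1).\tag{10}$$
Order the users so that $c_1\le\dots\le c_K$.

Let $\mathbf x_1,\dots,\mathbf x_T$ be the columns of $\mathbf X_R$, each an array over the slots. Order them greedily, so that each has the largest entropy given $Z$, $\mathbf H$ and the preceding columns. These conditional entropies are then nonincreasing. Define
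$$\phi(k,j)=\mathsf H(\mathbf x_{\le j}|Z,\hat{\mathbf g}_{\le k}),\qquad\lambda_k(j)=\mathsf I(Z_k;\mathbf x_{\le j}|Z_{-k},\hat{\mathbf g}_{<k}).$$
The increments $\nu_k(j)=\lambda_k(j)-\lambda_k(j-1)$ are nonnegative, and $\sum_j\nu_k(j)\le Tc_k$.

**Step 1: Boundary values.** Clearly $\phi(k,0)=0$ and $\phi(0,j)\le\mathsf H(J)\le T\rho+o(1)$.

Let $B=\{1,\dots,N\}$. By (1), (10) and Lemma 2(b), $W_B$ has entropy $o(1)$ given $(\mathbf X_R,W_{B^c},\mathbf H)$. Thus
$$\mathsf H(\mathbf X_R|Z,\mathbf H)\ge\mathsf H(W_B|Z_B)-o(1)\ge(1-\bar c)NT-o(1).$$
The greedy order now gives
$$\phi(K,j)\ge(1-\bar c)Nj-o(1).\tag{11}$$

**Step 2: A recursion.** We claim that, for $1\le k\le K$ and $1\le j\le T$,
$$2\phi(k-1,j)\ge\phi(k-1,j-1)+\phi(k,j)+N-\nu_k(j)-o(1).\tag{12}$$

Let $\Omega$ consist of $\mathbf H$, $W_{-k}$, $\lfloor\mathbf x_{<j}\rfloor$, and all entries of $\lfloor\mathbf S\rfloor$ except the array $\lfloor s_{kj}\rfloor$. Given $(\mathbf H,W_{-k})$, the rest of $\Omega$ has entropy at most $T-1+o(1)$, by (1), (10) and Lemma 2(a). So $\mathsf H(W_k|\Omega)\ge1-o(1)$, and Lemma 2(b) gives $\mathsf H(s_{kj}|\Omega)\ge1-o(1)$. The first entry of $\mathbf x_j$ is $x_{1j}=\sum_ls_{lj}$. Therefore
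$$\mathsf H(x_{1j}|\Omega)\ge1-o(1).\tag{13}$$

Resample $W_k$ conditionally independently given $\Omega$, and let $\tilde{\mathbf x}_j$ be the resulting column. Put $\Delta=\lfloor\mathbf x_j\rfloor-\lfloor\tilde{\mathbf x}_j\rfloor$, with first entry $\Delta_1$. The symbols of the other users change by $O(1)$, so $\Delta-\mathbf g_k\Delta_1$ is tame by (1).

By (13) and conditional independence, $\mathsf H(\Delta_1)\ge1-o(1)$. Lemma 1(a) then gives $\ell(\Delta_1/\sqrt P)\ge1-o(1)$. Apply Lemma 1(b) to each entry of $\sqrt P\,\mathbf g_k$, with $V=\Delta$ and $L=\Delta_1/\sqrt P$. We obtain $\mathsf H(\hat{\mathbf g}_k|\Delta)=o(1)$.

Now let $V=(Z_{-k},\hat{\mathbf g}_{<k},\lfloor\mathbf x_{<j}\rfloor)$. Both $V$ and $\hat{\mathbf g}_k$ are functions of $\Omega$. Using (13) in the last step,
$$2\mathsf H(\mathbf x_j|V)\ge\mathsf H(\mathbf x_j,\tilde{\mathbf x}_j|V)\ge\mathsf H(\hat{\mathbf g}_k,\mathbf x_j,\tilde{\mathbf x}_j|V)-o(1)\ge\mathsf H(\hat{\mathbf g}_k,\mathbf x_j|V)+1-o(1).$$
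Write $f(j)=\mathsf H(\mathbf x_{\le j}|Z_{-k},\hat{\mathbf g}_{<k})=\phi(k-1,j)+\lambda_k(j)$, and add $2f(j-1)$ to both sides. The chain rule and Lemma 2(c) give
$$2f(j)\ge f(j-1)+(N-1)+\mathsf H(\mathbf x_{\le j}|Z_{-k},\hat{\mathbf g}_{\le k})+1-o(1).$$
Since $Z_k$ is independent of $(Z_{-k},\mathbf H)$, conditioning on $\hat{\mathbf g}_k$ cannot decrease the mutual information $\lambda_k(j)$. The remaining entropy term is therefore at least $\phi(k,j)+\lambda_k(j)$. This proves (12).

**Step 3: The case $T=1$.** Iterating (12) and using (11),
$$\rho\ge\sum_{k=1}^K2^{-k}(N-c_k)+2^{-K}(1-\bar c)N-o(1).$$
The weights decrease and the $c_k$ are nondecreasing, so $\sum_k2^{-k}c_k\le(1-2^{-K})\bar c$. Hence $\rho\ge N-\bar c-\bar c(N-1)2^{-K}-o(1)$, which gives (4).

**Step 4: General $T$.** The bound (3) is trivial for $N=1$, so assume $N\ge2$. Let $w=\lceil T\sqrt{2/N}\rceil\le T$, and draw $j_0$ uniformly from $\{T-w+1,\dots,T\}$.

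Start a walk at $(0,j_0)$. From $(k,j)$, a fair coin moves it to $(k,j-1)$ on heads and to $(k+1,j)$ on tails. Stop when $j=0$ or $k=K$. Let $\xi$ be the number of heads before the $K$-th tail in the infinite coin sequence. The walk uses $\min\{j_0,\xi\}$ heads, so by Wald's identity its expected length is $2\,\mathrm E\min\{j_0,\xi\}$.

Let $\pi(k,j)$ be the probability that the walk visits $(k,j)$. Iterating (12) along the walk and applying the boundary values,
$$T\rho\ge N\,\mathrm E\big[(1-\bar c)j_0+\bar c\min\{j_0,\xi\}\big]-\frac12\sum_{k=0}^{K-1}\sum_{j=1}^T\pi(k,j)\nu_{k+1}(j)-o(1).\tag{14}$$
Three estimates remain.

1. Let $p(k,h)=\binom{k+h}{h}2^{-k-h}$, so that $\sum_{k\ge0}p(k,h)=2$. For the states in (14), $\pi(k,j)\le w^{-1}\sum_{h=0}^{T-1}p(k,h)$. Also $\sum_j\nu_{k+1}(j)\le T+o(1)$. The subtracted term is thus at most $T^2/w+o(1)\le T\sqrt{N/2}+o(1)$.

2. Replacing $j_0$ by $T$ increases the first term of (14) by at most $N(w-1)/2\le T\sqrt{N/2}$.

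3. Let $p_h=\Pr[\xi=h]$. The identity $(K-h)p_h=2[(h+1)p_{h+1}-hp_h]$ telescopes to
$$\mathrm E(K-\xi)^+=K\binom{2K}{K}4^{-K}\le\sqrt{K/\pi}.$$
Since $\min\{T,\xi\}\ge\min\{T/K,1\}\min\{K,\xi\}$ and $K\ge N$, we obtain
$$N\,\mathrm E\min\{T,\xi\}\ge N\min\{T,K\}-T\sqrt{N/\pi}.$$

Substituting into (14) and dividing by $T$,
$$\rho\ge(1-\bar c)N+\bar cN\min\{1,K/T\}-\big(\sqrt2+1/\sqrt\pi\big)\sqrt N-o(1).$$
The constant in parentheses is less than 2, and the right side is nonincreasing in $\bar c$. This proves (3). ∎
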